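# Counting Gilmore–Gomory Tours in Any Metric, up to a Constant Factor in Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

A truck has $n$ loads to carry, one at a time, and travels empty from each delivery to the next pickup. Let $T(b)$ be the number of cyclic orders of the loads in which no empty trip is longer than $b$. Deciding whether $T(b)>0$ is NP-complete even on a single road. Kao and Sanghi showed that on a single road one order can be found if $b$ is relaxed by a factor of $2+\gamma$, where $\gamma$ bounds the ratio between the lengths of a trip and its reverse.

We show that a relaxation of the same order suffices to count all the orders, for any distance that obeys the triangle inequality and has asymmetry at most $\gamma$. A deterministic polynomial time algorithm computes an integer $N$ with $T(b)\le N\le T(\kappa\gamma b)$, where $\kappa$ is a large absolute constant. This gives a $\kappa\gamma$-approximation for the $K$-th best bottleneck tour, even for exponentially large $K$. It also lists every order with bottleneck at most $b$ in time linear in $T(\kappa\gamma b)$, up to polynomial factors. In the real arithmetic model we obtain the same kind of estimate for the partition function of the total empty distance, at every temperature.

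## 1 Introduction

Consider $n\ge3$ cities, where city $i$ is entered at a point $\beta_i$ and left at a point $\alpha_i$. Distances between points are given by a *$\gamma$-metric* $c$, where $\gamma\ge1$. This means that $c$ is nonnegative, $c(x,x)=0$, the triangle inequality holds, and $c(y,x)\le\gamma\,c(x,y)$. A *tour* is a cyclic permutation $\tau$ of the cities. Its *bottleneck* is $\max_i c(\alpha_i,\beta_{\tau(i)})$, and its *length* is $\operatorname{len}(\tau)=\sum_i c(\alpha_i,\beta_{\tau(i)})$.

Gilmore and Gomory [6] studied points on a line, with one cost density $f$ for moving right and another, $g$, for moving left. They found a shortest tour in polynomial time. Minimizing the bottleneck is NP-hard even when $f=g=1$ [16]. Kao and Sanghi [9] gave a $(2+\gamma)$-approximation when $f,g\ge 0$ and $1/\gamma\le f/g\le\gamma$, in which case the distance is a $\gamma$-metric. The ordinary metric TSP is the case $\gamma=1$, $\alpha_i=\beta_i$. See [14] for a survey of related approximation results.

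Kao and Sanghi were motivated by the recovery of a hidden order from inaccurate reports about adjacent items. One consistent order says little about the hidden one until we know how many others there are. This leads to the following problems.

**Problem 1 (Bottleneck Tour Counting).**
INPUT: *The cities, a $\gamma$-metric, and $b\ge0$.*
OUTPUT: *The number $T(b)$ of tours with bottleneck at most $b$.*

**Problem 2 (Tour Partition Function).**
INPUT: *The cities, a $\gamma$-metric, and $b>0$.*
OUTPUT: *$Z(b)=\sum_\tau e^{-\operatorname{len}(\tau)/b}$, summed over all tours.*

By [16], $T(b)$ cannot be approximated within any factor unless P = NP. We therefore allow an error in the scale $b$, as is done in approximate range counting [2].

**Results** There is an absolute constant $\kappa$ for which we obtain the following, for every $\gamma$-metric:

1. an integer $N$ with $T(b)\le N\le T(\kappa\gamma b)$, in deterministic polynomial time (Theorem 1);
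2. a $\kappa\gamma$-approximation of the $K$-th smallest bottleneck, with $K$ written in binary (Corollary 1);
3. a set of tours that contains all those with bottleneck at most $b$ and none with bottleneck above $\kappa\gamma b$, and that can be listed with polynomial delay and sampled uniformly (Corollary 2);
4. a number $N$ with $Z(b)\le N\le Z(\kappa\gamma b)$, deterministically, using polynomially many real arithmetic operations, comparisons and exponentials (Theorem 2).

Linear dependence on $\gamma$ is necessary in the first three results unless P = NP. The constant $\kappa$ is large, so for $K=1$ on a line the ratio of [9] is better than ours. We do not give a $(1\pm\varepsilon)$-approximation of $Z(b)$ at a fixed scale.

**Earlier Work** When $b=0$, tours are Euler circuits, and the BEST theorem [1] counts them. Hamiltonian cycles can be counted approximately in dense graphs [5], and their weighted sum can be estimated when all weights are bounded away from zero [3]. Lawler's method [11] finds the $K$ best solutions of a problem in time proportional to $K$, given an exact solver. We know of no earlier counting guarantee like those above for all metric instances.

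We borrow threshold graphs and their powers from Hochbaum and Shmoys [7], and the greedy choice of disjoint balls of varying radii from Mettu and Plaxton [12]. Lemma 4 is a variant of Huber's self-reducible form [8] of Bregman's inequality [4]. Joining pieces along a spanning tree goes back to [6], and doing so with short moves is the idea of [9].

**Paper Layout** Section 2 describes applications. Section 3 restates both problems in terms of permutations of a metric space. Section 4 constructs many tours from a partition of that space. Sections 5 and 6 choose partitions for which this construction can be matched by an upper bound, for Problems 1 and 2 respectively.

## 2 Applications

Suppose that $n$ items lie in an unknown cyclic order. Item $i$ reports its own signature $\alpha_i$ and an estimate $\beta_i$ of its predecessor's signature. In the NMR application of [9], signatures are chemical shifts. Since the metric is arbitrary here, a signature may be a vector of several shifts.

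If each estimate is off by at most $b$, there are $T(b)$ candidate orders. Corollary 2 produces a list that is certain to contain the true order, and whose entries are all consistent with error $\kappa\gamma b$. Thus the true order is found in polynomial time whenever it is unique at that coarser resolution. In general, Theorem 1 gives every candidate an efficiently decodable name of at most $\lceil\log_2T(\kappa\gamma b)\rceil$ bits, while any naming needs $\log_2T(b)$ bits.

If signatures are real numbers and the errors are independent Laplace variables, the likelihood of $\tau$ is proportional to $e^{-\operatorname{len}(\tau)/b}$. Then $Z(b)$ normalizes the posterior distribution under a uniform prior.

In machine sequencing [6], Corollary 1 estimates how large a changeover must be permitted before $K$ different schedules exist. Applying Corollary 2 to increasing values of $b$ also solves the bottleneck problem exactly, in time $T(\kappa\gamma\cdot\mathrm{OPT})$ times a polynomial.

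## 3 Preliminaries

### 3.1 Problem Definition

Define bottleneck and length for all permutations by the formulas above. Let $\sigma$ be a permutation of minimum bottleneck for Problem 1, and of minimum length for Problem 2. It is found by solving an assignment problem. From now on the *points* are $1,\dots,n$, with the symmetric distance
$$d(i,j)=\max\{c(\alpha_i,\alpha_j),\,c(\alpha_j,\alpha_i)\}.$$
Distinct points may be at distance zero. A permutation $\pi$ is *good* if $\sigma\pi$ is a tour. Its *moves* are the pairs $(i,\pi(i))$. We write $d(\pi)=\sum_i d(i,\pi(i))$.

**Lemma 1.** *Let $\tau=\sigma\pi$.*

1. *Suppose $\sigma$ has bottleneck at most $b$. If $\tau$ does too, every move of $\pi$ has length at most $(1+\gamma)b$. If every move has length at most $h$, then $\tau$ has bottleneck at most $h+b$.*
2. *If $\sigma$ has minimum length, then $\operatorname{len}(\tau)\le\operatorname{len}(\sigma)+d(\pi)\le3\gamma\operatorname{len}(\tau)$.*

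*Proof.* Put $j=\pi(i)$, $x=c(\alpha_i,\beta_{\sigma(j)})$ and $y=c(\alpha_j,\beta_{\sigma(j)})$. Then $x\le d(i,j)+y$ and $d(i,j)\le\max\{x+\gamma y,\ y+\gamma x\}$. Take maxima or sums over $i$. □

### 3.2 Notations

Digraphs may have loops and parallel arcs. A digraph is *balanced* if each vertex has equal indegree and outdegree, called its *degree*. An *arborescence* is a spanning tree directed toward a root. In a balanced digraph $H$, the number $t(H)$ of arborescences does not depend on the root, and the matrix-tree theorem [15] expresses it as a determinant. When all degrees are positive, the BEST theorem [1] states that the number of Euler circuits is
$$t(H)\prod_v(\deg v-1)!.$$

A set is *indexed by $M$* if it has an injection into $\{1,\dots,M\}$ such that the injection, its inverse, and membership in its domain and range are computable in polynomial time. The Euler circuits of a digraph are indexed by their number. Indeed, the BEST bijection describes a circuit by an arborescence and an ordering at each vertex. Arborescences are ranked by fixing their arcs one at a time and counting completions with determinants.

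### 3.3 Concepts

**Entries and Exits** Each point $i$ has an *entry* and an *exit*. There is a *job arc* from exit $j$ to entry $\sigma(j)$ for each $j$. A permutation $\pi$ joins entry $i$ to exit $\pi(i)$. It is good exactly when this links the job arcs into one circuit.

**Quotient** For a partition $\mathcal P$ of the points, collect the entries and exits of each part into one vertex. The job arcs then form a balanced digraph. We denote its number of arborescences by $t(\mathcal P)$.

### 3.4 Lemmas

**Lemma 2.** *Let $H$ be balanced.*

1. *Contracting an arc does not increase $t(H)$, and subdividing an arc does not change it.*
2. *Identifying a vertex of degree one with another vertex does not decrease $t(H)$.*
3. *If $f$ is a balanced set of additional arcs, then $t(H+f)\le\sum_S t(H/S)$, summed over the forests $S\subseteq f$.*
4. *Given additional undirected edges with weights $y_e$, the sum of $t(H/S)\prod_{e\in S}y_e$ over all forests $S$ of these edges is a determinant of order less than the number of vertices.*

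*Proof.* Statement 1: Contract $u\to v$ and take the merged vertex as root. Adding $u\to v$ to an arborescence gives an arborescence of $H$ rooted at $v$. After a subdivision, the new vertex has only one choice of arc.

Statement 2: Identify $u$, of degree one, with $v$. Deleting the arc leaving $u$ maps the arborescences rooted at $v$ injectively to those of the new digraph.

Statement 3: If an arborescence uses the set $S\subseteq f$, its other arcs form an arborescence of $H/S$.

Statement 4: Replace each additional edge by two opposite arcs of weight $y_e$. An arborescence of $H/S$ extends in exactly one way, by directing each tree of $S$ toward the vertex at which the tree is left, or toward the root. Apply the weighted matrix-tree theorem. □

## 4 Lower Bound on the Number of Tours

Permuting points within small parts gives short moves, but may give no tour. The next lemma connects the parts along a forest. It keeps the factorials of the small parts and obtains the arborescences of their unions.

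**Lemma 3.** *Let $S$ be a forest on the parts of a partition $\mathcal P$, and let $\mathcal Q$ be obtained by merging the parts in each tree. There is a set of at least*
$$t(\mathcal Q)\prod_{P\in\mathcal P}(|P|-1)!$$
*good permutations, indexed by its size, with the following property. For each $\pi$ in the set, there are walks in $S$ from the part of $i$ to the part of $\pi(i)$, one for each $i$, that have at most three edges each and together use every edge of $S$ twice.*

*Proof.* Root each tree, and call a part even or odd according to its depth. Modify the quotient by $\mathcal P$ as follows:

- Each odd part hands one of its own entries to its parent.
- Each even part other than a root hands one of its own exits to its parent.
- Each edge of $S$ becomes a new arc, directed from its even end to its odd end.

A part $P$ with $k$ children now has indegree and outdegree $|P|+k$. Contracting the new arcs gives the quotient by $\mathcal Q$. By Lemma 2(1) and the BEST theorem, the number of Euler circuits is at least the stated bound.

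No new arc can follow another, so at most one lies between consecutive job arcs of a circuit. That arc is determined by its ends. Hence the order of the job arcs determines the circuit, and distinct circuits give distinct good permutations.

The walk for $i$ consists of the edge along which entry $i$ was handed over, the new arc taken next, and the edge along which exit $\pi(i)$ was handed over. Any of these may be absent. Every edge of $S$ occurs once as a handover and once as a new arc. □

## 5 Counting Algorithm for the Bottleneck Problem

Let $G$ be the graph joining points at distance at most $(1+\gamma)b$. In this section, distances and balls $B(i,k)$ refer to $G$. A permutation is *local* if $\pi(i)\in B(i,1)$ for all $i$. Let $r$ be a large even constant, fixed in Lemma 5, and put
$$p_i=|B(i,1)|,\qquad q_i=|B(i,r)|.$$
A component of $G$ is *large* if its diameter is at least $r$, and *small* otherwise.

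**Algorithm 1** Count-BTSP

1. If $\sigma$ has bottleneck greater than $b$, output $0$ and stop.
2. Let $\mathcal Q$ be the partition into components of $G$. Make each small component a part of $\mathcal P$.
3. In each large component:
   - (a) Scan the points in decreasing order of $q_i$. Make a point a *center* if its distance from every earlier center exceeds $2r$.
   - (b) Assign each point to the first center within distance $2r$. The points assigned to one center form a part of $\mathcal P$.
4. Output $N=t(\mathcal Q)\prod_{P\in\mathcal P}(|P|-1)!$.

We will show that the factorials contributed by a large component suffice to index all its local permutations. Define
$$\psi(p)=p+1+\sum_{k=1}^{p}\frac1k.$$

**Lemma 4.** *The local permutations of a component with $m$ points are indexed by an integer that is at most $e^{1/2-m}\prod_i\psi(p_i)$.*

*Proof.* Let $a=(1+1/n)^n$, a rational number with $e^{1-1/(2n)}\le a\le e$. For a square zero-one matrix with row sums $p_i$, let $W=\prod_i(\psi(p_i)/a)$. The empty matrix has $W=1$.

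For $p\ge1$ and $x=1/\psi(p-1)\le1/p$, we have
$$\psi(p-1)e^x\le\psi(p-1)+1+x\le\psi(p).$$
Let $I$ be the set of rows with a one in the first column. Put $x_i=1/\psi(p_i-1)$ and $X=\sum_{i\in I}x_i$. Deleting the first column and row $i\in I$ gives a matrix with value
$$W_i=W\,a\,x_i\prod_{k\in I}\frac{\psi(p_k-1)}{\psi(p_k)}\le W\,a\,x_i\,e^{-X}.$$
Since $Xe^{-X}\le1/e$, we get $\sum_i\lfloor W_i\rfloor\le\lfloor W\rfloor$. Give the choices $i\in I$ consecutive intervals of lengths $\lfloor W_i\rfloor$, and recurse. Starting from the matrix of the relation $j\in B(i,1)$, this indexes the local permutations by $\lfloor W\rfloor$. □

In a large component, define the *gain* $\phi_i$ to be $0$ if $i$ is a center, and $\ln(q_i/p_i)$ otherwise.

**Lemma 5.** *If $r$ is a sufficiently large constant, every point $i$ of a large component satisfies*
$$\sum_{x\in B(i,r/2)}\phi_x\ge40(1+\ln p_i).$$

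*Proof.* Write $p=p_i$. There is a shortest path $i=x_0,x_1,\dots,x_{r/2}$. The ball $B(i,r/2)$ contains at most one center. If two of its points $x,y$ are at distance at least three, then $B(x,1)$ and $B(y,1)$ are disjoint. For the pairs considered below, both sets lie in $B(x,r)$, so
$$q_x\ge p_x+p_y.\tag{1}$$
Fix a constant $p^*\ge3$ such that $(p-1)/(2\sqrt p)\ge40(1+\ln p)$ for all $p>p^*$.

Case 1: $p\le p^*$. Consider $x_3,x_6,x_9,\dots$. Omit one with the largest value of $p_x$, and omit a center if there is one. By (1), each remaining point has gain at least $\ln2$. This suffices when $r$ is large.

Case 2: $p>p^*$. Let $u$ be the maximum of $p_y$ over $y\in B(i,1)$, and let $v$ be the maximum of $p_x$ over $x\in\{x_4,\dots,x_{r/2}\}$.

If $u\ge v\sqrt p$, then by (1) at least $r/2-4$ points of the path have gain at least $\frac12\ln p$. This suffices when $r$ is large.

Otherwise, by (1), at least $p-1$ points of $B(i,1)$ have gain at least $\ln(1+1/\sqrt p)\ge1/(2\sqrt p)$. This suffices by the choice of $p^*$. □

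**Lemma 6.** *The parts of a large component with $m$ points satisfy*
$$\prod_P(|P|-1)!\ \ge\ e^{1/2-m}\prod_i\psi(p_i).$$

*Proof.* A point $i$ assigned to a center $z$ has $q_i\le q_z$. The balls $B(z,r)$ around the centers are disjoint, so $\sum_zq_z\le m$. The inequality $k!\ge q^ke^{-q}$ therefore gives
$$\sum_P\ln(|P|-1)!\ \ge\sum_{i\text{ not a center}}\ln q_i-m.$$
With $\Phi=\sum_i\phi_i$, it remains to show that
$$\frac12+\sum_{z\text{ a center}}\ln\psi(p_z)+\sum_{i\text{ not a center}}\ln\frac{\psi(p_i)}{p_i}\ \le\ \Phi.\tag{2}$$
Every $p_i$ is at least $2$, and for $p\ge2$ we have $\ln(\psi(p)/p)\le\min\{1,\ 2(1+\ln p)/p\}$.

By Lemma 5, applied to the disjoint balls around the centers, each of the first two terms of (2) is at most $\Phi/40$.

In the third term, a point with $q_i>e^2p_i$ contributes at most $1\le\phi_i/2$. Any other point contributes, by Lemma 5, at most
$$\frac{2e^2}{40}\sum_{x\in B(i,r/2)}\frac{\phi_x}{q_i}\ \le\ 0.37\sum_{x\in B(i,r/2)}\frac{\phi_x}{|B(x,r/2)|},$$
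because $B(x,r/2)\subseteq B(i,r)$. These contributions sum to at most $0.37\Phi$. Hence the left side of (2) is at most $(0.05+0.5+0.37)\Phi$. □

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every $\gamma$-metric and every $b\ge0$, Count-BTSP runs in polynomial time and outputs $N$ with*
$$T(b)\le N\le T(\kappa\gamma b).$$
*Moreover, there are two sets of tours $\mathcal A$ and $\mathcal B$, both indexed by $N$, such that*

1. *$\mathcal A$ contains every tour with bottleneck at most $b$; and*
2. *$\mathcal B$ consists of exactly $N$ tours, each with bottleneck at most $\kappa\gamma b$.*

*Proof.* The running time is clear. If the algorithm stops at Step 1, then $T(b)=0$ and both sets are empty.

Statement 1: Let $\mathcal A$ consist of the tours $\sigma\pi$ for which $\pi$ preserves all components and is local on the large ones. By Lemma 1, it contains every tour with bottleneck at most $b$.

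Fix $\pi$ on the large components. Form a digraph from the job arcs, with one vertex for each small component. For each $i$ in a large component, include a vertex of degree one holding entry $i$ and exit $\pi(i)$. The good completions of $\pi$ are the Euler circuits of this digraph.

Merging the vertices of each large component, one at a time, gives the quotient by $\mathcal Q$. By Lemma 2(2), the number of completions is at most
$$t(\mathcal Q)\prod_{P\text{ small}}(|P|-1)!.$$
This bound does not depend on the fixed part of $\pi$. By Lemmas 4 and 6, the fixed part is indexed by the product of the remaining factorials in $N$. Combining the two indices indexes $\mathcal A$ by $N$.

Statement 2: Call two parts adjacent if an edge of $G$ joins them. Choose a spanning tree on the parts of each component. Let $\mathcal B$ consist of the tours given by the first $N$ permutations of Lemma 3.

Two points of a part are within distance $4r$ in $G$, and each move passes through at most four parts. So each move has length at most $16r+3$ in $G$. By Lemma 1, the bottleneck is at most $\big((16r+3)(1+\gamma)+1\big)b$. □

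**Corollary 1.** *Given a $\gamma$-metric and $1\le K\le(n-1)!$, let $b_K$ be the $K$-th smallest bottleneck, counted with multiplicity. In polynomial time one can compute $b$ with $b\le b_K\le\kappa\gamma b$, and an indexed set of $K$ tours with bottleneck at most $\kappa\gamma b_K$.*

*Proof.* Among the values $c(\alpha_i,\beta_j)$, take the smallest $b$ for which $N\ge K$. The value $b_K$ qualifies, so $b\le b_K$. Take the first $K$ tours of $\mathcal B$. □

**Corollary 2.** *Given a $\gamma$-metric and $b$, there is a set $\mathcal L$ of tours that contains all tours with bottleneck at most $b$ and none with bottleneck above $\kappa\gamma b$. It can be listed with polynomial delay and space. If it is nonempty, it can be sampled exactly uniformly in expected polynomial time.*

*Proof.* Let $\mathcal L$ be the union of $\mathcal B$ and the tours with bottleneck at most $b$. Give each index $k\le N$ two slots. The first holds the tour of $\mathcal B$ with index $k$. The second holds the tour of $\mathcal A$ with index $k$, provided that it exists, has bottleneck at most $b$, and is not in $\mathcal B$.

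Each tour of $\mathcal L$ occupies exactly one slot, and every first slot is occupied. To list, scan the slots. To sample, draw random slots until one is occupied. □

The factor $\kappa\gamma$ cannot be replaced by any factor below $2+\gamma$ unless P = NP, by the usual reduction for bottleneck problems. Given a digraph, build for each arc $i\to j$ a road from $\alpha_i$ to $\beta_j$, of length $1$ forward and $\gamma$ backward. Use shortest path distances, truncated at $2+\gamma$. Hamiltonian cycles have bottleneck $1$, and all other tours have bottleneck $2+\gamma$.

## 6 Counting Algorithm for the Total Length

Moves of every length now contribute. Write
$$F(u)=\sum_{\pi\text{ good}}e^{-u\,d(\pi)}.$$
Section 6.1 gives a lower bound on the growth of $F$ as $u$ decreases. Sections 6.2 and 6.3 estimate $F$ with errors that this growth absorbs.

### 6.1 Exchanges on Triples

A *packing* assigns weights $\nu_X\ge0$ to triples of points so that each point carries total weight at most $1$. Let $\delta_X$ be the diameter of $X$.

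**Lemma 7.** *For every packing and every $u>0$,*
$$\ln\frac{F(u/2)}{F(u)}\ \ge\ \frac u4\sum_X\nu_X\,\delta_X\,e^{-3u\delta_X}.$$

*Proof.* Draw a good $\pi$ with probability proportional to $e^{-u\,d(\pi)}$. By Jensen's inequality, the left side is at least $\frac u2\,\mathbb E\,d(\pi)$.

Fix a triple $X$. Exactly one of the two nontrivial cyclic shifts of the values of $\pi$ on $X$ gives a good permutation $\pi'$. This groups the good permutations into pairs. By the triangle inequality, $|d(\pi)-d(\pi')|\le3\delta_X$. So each member of a pair has conditional probability at least $e^{-3u\delta_X}/2$.

The two farthest points of $X$ can be named $i,j$ so that $\pi'(i)=\pi(j)$. Then $d(i,\pi'(i))+d(j,\pi(j))\ge\delta_X$. Therefore
$$\mathbb E\sum_{i\in X}d(i,\pi(i))\ge\tfrac12\,\delta_Xe^{-3u\delta_X}.$$
Multiply by $\nu_X$ and sum over $X$. □

### 6.2 Separated Instances

An instance is *separated* if its points are divided into *hubs* with the following properties:

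- (S1) The distance between points of different hubs depends only on the hubs, and is at least $1$.
- (S2) Distances within a hub are zero, except that in a hub of two points the distance may be up to one tenth of the distance to the nearest other hub.
- (S3) For a hub of one point, the second nearest other point is at most $1000$ times as far away as the nearest.

**The Partition** Let $n_a$ be the size of hub $a$. In this section, $B(a,r)$ is the union of the hubs within distance $r$ of $a$, including $a$. Choose $r_a\ge0$ to maximize $|B(a,r)|e^{-30r}$, and put
$$s_a=|B(a,r_a)|,\qquad m_a=s_ae^{-30r_a}.$$
Then $m_a\ge n_a$, and $r_a$ is either $0$ or at least $1$. Grouping points by the integer part of their distance gives
$$\sum_{j\notin a}e^{-90\,d(a,j)}\le m_a\sum_{k\ge1}e^{30(k+1)-90k}\le m_a.\tag{3}$$

Scan the hubs in decreasing order of $s_ae^{-15r_a}$. *Keep* a hub if its ball $B(a,r_a)$ is disjoint from the balls of the hubs already kept. Assign every hub to the first kept hub whose ball meets its own. This defines a partition $\mathcal P$, with one part for each kept hub.

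An *anchor* is a kept hub $z$ with $r_z=0$, so that $m_z=n_z$. A point outside the anchors is *loose*. If a loose point $i$ lies in a hub $a$ assigned to $z$, put $\ell_i=r_a+r_z$. Then
$$\ell_i\ge1,\qquad d(a,z)\le\ell_i,\qquad s_z\ge m_ae^{15\ell_i}.\tag{4}$$
Put $\ell_i=0$ for the other points, and let $\Lambda=\sum_i\ell_i$. There are at most $\Lambda$ loose points. Write $m_i=m_a$ for $i\in a$, and define
$$A=\prod_{z\text{ an anchor}}(n_z-1)!\ \prod_{i\text{ loose}}m_i.$$

The part $P$ of an anchor $z$ has $(|P|-1)!\ge(n_z-1)!\,s_z^{|P|-n_z}$. The part of any other kept hub $z$ has $(|P|-1)!\ge s_z^{|P|-1}e^{-s_z}\ge s_z^{|P|}e^{-2s_z}$. The balls of these other kept hubs are disjoint and contain only loose points. So (4) gives
$$\prod_{P\in\mathcal P}(|P|-1)!\ \ge\ A\,e^{13\Lambda}.\tag{5}$$

**The Determinant** Let $\lambda\ge90$ be a constant, fixed in Lemma 10. Put
$$x_{ij}=\frac{6e^{-\lambda d(i,j)}}{m_i},\qquad Y=\sum_{z\text{ an anchor}}\ \sum_{i\in z,\ j\notin z}x_{ij}.$$
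A *link* is an ordered pair $(i,j)$ of points in different parts. Define
$$w_{ij}=\ell_i+d(i,j)+\ell_j,\qquad y_{ij}=x_{ij}e^{-w_{ij}}.$$
For a set $S$ of links, let $w(S)$ be the sum of the $w_{ij}$ and $y(S)$ the product of the $y_{ij}$.

A *twin* is a part that consists of just one anchor with two points. Lemma 7 gives no growth from two points alone, so twins must be treated exactly. If the two points are at distance $\delta$, swapping them has weight $\omega=e^{-4\lambda\delta}$ in $F(2\lambda)$.

Form a random partition $\mathcal P^*$ from $\mathcal P$ by splitting each twin into single points, independently with probability $1-\omega$. Let $\mathcal P^*/S$ be obtained by merging parts along the links of $S$. Define
$$\Theta=\mathbb E\sum_{S\text{ a forest on }\mathcal P^*}y(S)\,t(\mathcal P^*/S),\qquad U=A\,\Theta\,e^{5\Lambda+Y}.$$

To compute $\Theta$, split every twin with $\omega<1$ and join its points by an edge of weight $\omega/(1-\omega)$. Add the links as edges, apply Lemma 2(4), and multiply by the product of the factors $1-\omega$ of these twins.

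**Lemma 8.** *In a separated instance, $F(2\lambda)\le U$.*

*Proof.* Call a move *exceptional* if it starts at a loose point or leaves an anchor. Fix the set $f$ of exceptional moves of a good permutation. Let $d(f)$ be their total length, and let $k_z$ be the number that leave anchor $z$. A twin is *touched* if $k_z>0$.

Condition on no touched twin being split. The total weight of the good permutations with exceptional moves $f$ is at most $e^{-2\lambda d(f)}$ times the expected number of them that fix the points of all split twins.

For a given $\mathcal P^*$, these permutations are the Euler circuits of a digraph. It has a vertex of degree one for each move in $f$ and for each point of a split twin. Each remaining anchor gives a vertex of degree $n_z-k_z$, omitted if this degree is zero. The factorials in the BEST formula multiply to at most
$$\prod_z(n_z-1)!\,(6/n_z)^{k_z}.$$
Here we use $(m-1)\cdots(m-k)\ge(m/e)^k$ for $k<m$, and $(m-1)!\ge(m/6)^m$.

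To bound the number of arborescences, replace the vertex of each move $(i,j)\in f$ by an arc between two vertices of degree one. Merge its tail into the part of $i$ and its head into the part of $j$. The result is the quotient by $\mathcal P^*$ together with the arcs $f$. By Lemma 2(1)–(3), the number of arborescences is at most $\sum_St(\mathcal P^*/S)$, summed over the forests of links $S\subseteq f$.

Removing the conditioning costs a factor $1/\omega$ for each touched twin. By (S2), these factors multiply to at most $e^{0.4\lambda d(f)}$. Since $1.6\lambda\ge\lambda+1$, the total weight belonging to $f$ is at most
$$A\prod_{(i,j)\in f}x_{ij}e^{-d(i,j)}\cdot\mathbb E\sum_{\substack{S\subseteq f\\ S\text{ a forest of links on }\mathcal P^*}}t(\mathcal P^*/S).$$

Each point occurs at most twice in $S$, because $S$ is part of a permutation. So the factors of the moves in $S$ multiply to at most $e^{2\Lambda}y(S)$.

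Now fix $S$ and sum over the other moves, letting each point choose its move independently. By (3), a loose point contributes a factor of at most $\sum_jx_{ij}\le12<e^3$. A point $i$ of an anchor $z$ contributes at most $1+\sum_{j\notin z}x_{ij}$. These factors multiply to at most $e^{3\Lambda+Y}$. Summing over $S$ gives $U$. □

**Lemma 9.** *In a separated instance, $U\le e^{2Y}F(1/4)$.*

*Proof.* Among all sets of links, choose $S$ to maximize $M=e^{-w(S)}\,\mathbb E\,t(\mathcal P^*/S)$. By (3),
$$\Theta\le M\prod_{\text{links}}(1+x_{ij})\le M\,e^{6\Lambda+Y}.\tag{6}$$
For each outcome of $\mathcal P^*$, apply Lemma 3 to $\mathcal P^*$ and a spanning forest of $S$. Let $\mathcal F$ be the resulting random set of good permutations. By (5),
$$\mathbb E|\mathcal F|\ge A\,e^{13\Lambda}\,M\,e^{w(S)}.\tag{7}$$

Call a twin *idle* if no link of $S$ meets it. We bound the length of the moves of $\pi\in\mathcal F$ outside the idle twins. Represent each part of $\mathcal P^*$ by one of its points that lies in a kept hub.

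A loose point $i$ is within distance $\ell_i$ of its representative. A point of an anchor has positive distance from its representative only if the anchor has two points. Unless that anchor is an idle twin, (S2) bounds this distance either by $\ell_i$ for a loose point $i$ of the same part, or by one tenth of the length of an incident link of $S$. So the distances to representatives, outside idle twins, sum to at most $2\Lambda+w(S)$.

A link $(i,j)$ joins parts whose representatives are within distance $w_{ij}$. Routing each move through the representatives along its walk from Lemma 3 therefore gives total length at most
$$2\big(2\Lambda+w(S)\big)+2w(S)=4\Lambda+4w(S).$$

A permutation that swaps an idle twin can belong to $\mathcal F$ only if that twin is not split. This has probability $\omega\le e^{-2\delta/4}$. Hence every good $\pi$ satisfies
$$\Pr(\pi\in\mathcal F)\le e^{\Lambda+w(S)}\,e^{-d(\pi)/4}.$$
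Summing over $\pi$ and using (6) and (7), we get
$$F(1/4)\ge A\,M\,e^{12\Lambda}\ge A\,\Theta\,e^{6\Lambda-Y}\ge Ue^{-2Y}.\qquad\square$$

**Lemma 10.** *If $\lambda$ is a sufficiently large constant, every separated instance satisfies $F(2\lambda)\le U\le F(1/8)$.*

*Proof.* By Lemmas 8 and 9, it suffices to show that $\ln(F(1/8)/F(1/4))\ge2Y$. For each anchor $z$, we add weight to triples as follows.

Case 1: $n_z\ge2$. For each $j\notin z$, spread weight $e^{-90d(z,j)}$ evenly over the triples formed by $j$ and two points of $z$. These triples have diameter $d(z,j)$.

Case 2: $n_z=1$. Let the two nearest other points be at distances $d_1\le d_2\le1000d_1$. Give weight $e^{-90d_2}$ to the triple that they form with $z$. Its diameter lies between $1$ and $2d_2$.

Call the resulting weights $\nu_X$. By (3), a point receives weight at most $2$ from its own anchor. At most $e^{60r}$ anchors lie within distance $r$ of a point, since the smallest of them, $z$, has $|B(z,2r)|\le n_ze^{60r}$. So a point receives weight at most $\sum_{k\ge1}e^{60(k+1)-90k}$ from the other anchors. Thus $\nu/C$ is a packing for an absolute constant $C$. Lemma 7 gives
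$$\ln\frac{F(1/8)}{F(1/4)}\ge\frac1{16C}\sum_X\nu_Xe^{-\delta_X}.$$

On the other hand, $Y=6\sum_z\sum_{j\notin z}e^{-\lambda d(z,j)}$. In Case 2 the inner sum is at most $e^{-(\lambda-90)d_1}$, by (3). All the distances here are at least $1$. So for $\lambda\ge10^5$, comparing terms in both cases gives
$$Y\le6\,e^{10^5-\lambda}\sum_X\nu_Xe^{-\delta_X}.$$
A sufficiently large $\lambda$ completes the proof. □

### 6.3 General Instances

**Lemma 11.** *For any instance, one can compute in polynomial time a distance $d'$ and a number $R\ge0$ such that*

1. *the instance with distance $3d'$ is separated;*
2. *$|d'(\pi)-d(\pi)|\le d(\pi)/5+2R$ for every permutation $\pi$; and*
3. *$R\le C\ln\big(F(1/2)/F(1)\big)$ for an absolute constant $C$.*

*Proof.* Balls in this proof refer to $d$. Scan the points in decreasing order of $|B(i,1/8)|$. Select a point if it is at distance more than $1$ from all points selected earlier. Put $B(z,1/4)$ into the *cell* of each selected point $z$. Put each remaining point into the cell of the first selected point within distance $1$.

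In the cell of $z$, let $v$ minimize the sum of distances to the points of the cell. The *center* of the cell is $v$ if $d(v,z)\le1/3$, and $z$ otherwise. Centers are more than $1/3$ apart.

Call a pair $\{i,j\}$ *isolated* if every other point is at distance at least $10\,d(i,j)$ from both. The hubs are the cells, except that two one-point cells forming an isolated pair are merged, with either point as center. Define $d'$ as follows:

- Between different hubs, $d'$ is the distance between their centers.
- Within a hub that is an isolated pair, $d'=d$.
- Within any other hub, $d'=0$.

Let $\rho_i=0$ if the hub of $i$ is an isolated pair. Otherwise let $\rho_i\le2$ be the distance from $i$ to its center. Put $R=\sum_i\rho_i$. The triangle inequality gives
$$|d'(i,j)-d(i,j)|\le d(i,j)/5+\rho_i+\rho_j,\tag{8}$$
which proves Statement 2.

Statement 1: Properties (S1) and (S2) hold by construction. For (S3), let $\{i\}$ be a hub, and let $j$ be its nearest other point, at distance $\delta>1/4$. If $\{i,j\}$ were isolated, then $j$ would also be a one-point cell, and the two would have been merged. So a third point lies within $11\delta$ of $i$. For $x\ne i$, the bounds $d(i,x)>1/4$ and $d'(i,x)>1/3$ together with (8) give $d(i,x)/9\le d'(i,x)\le10\,d(i,x)$. This proves (S3).

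Statement 3: By Lemma 7, it suffices to bound $R$ by constant multiples of $\sum_X\nu_X\delta_X$ for packings by triples of bounded diameter.

First consider the cells with at least three points. The sum of distances from such a cell to its center is at most $16$ times the sum of distances to $v$. Indeed, suppose $d(v,z)>1/3$. Then $v$ was scanned after $z$, so $|B(v,1/8)|\le|B(z,1/8)|$. These balls are disjoint, and the second lies in the cell. Hence at least half of the cell is farther than $1/8$ from $v$, while all of it is within $1$ of $z$.

For a cell of $k$ points, the sum of distances to $v$ is at most $k$ times the average diameter of its triples. Spreading weight $k/3$ evenly over these triples gives the required packing.

The only other contribution to $R$ comes from two-point cells that are not isolated. Each contributes at most $1$, and has an outside *witness* within distance $10$. Take a maximal family of disjoint triples, each consisting of such a cell and a point within distance $20$ of it. Their diameters lie between $1/4$ and $21$.

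Suppose the family has $k$ triples. At most $3k$ of the cells meet them. By maximality, each of the other cells has its witness in one of the triples, and no two of them share a witness. So there are at most $6k$ such cells, and this family is the required packing. □

Rescale $d$ so that the value of $u$ of interest is $1$, and put $z_k=\ln F(2^{-k})$. This sequence is nondecreasing. Apply Lemma 11 to $d/2^k$, obtaining $R_k$. Let $U_k$ be the number $U$ for the resulting separated instance. By Lemmas 10 and 11, there are absolute constants $C'$ and $h$, with $h$ an integer, such that $\varepsilon_k=C'R_k$ satisfies
$$z_{k-h}-\varepsilon_k\le\ln U_k\le z_{k+h}+\varepsilon_k,\qquad\varepsilon_k\le h\,(z_{k+1}-z_k).\tag{9}$$

**Algorithm 2** Count-TSP

1. Compute $U_k$ and $\varepsilon_k$ for $k=h,\dots,8h$.
2. Choose $k$ with the smallest $\varepsilon_k$.
3. **if** $k\le4h$, **then** output $U_ke^{\varepsilon_k}$; **else** output $U_ke^{-\varepsilon_k}$.

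**Theorem 2.** *There is an absolute constant $\kappa$ such that, for every $\gamma$-metric and every $b>0$, a number $N$ with*
$$Z(b)\le N\le Z(\kappa\gamma b)$$
*can be computed deterministically with polynomially many real arithmetic operations, comparisons and exponentials.*

*Proof.* Let $N'$ be the output of Count-TSP. By (9) and the choice of $k$, every increment $z_{j+1}-z_j$ with $h\le j\le8h$ is at least $\varepsilon_k/h$.

If $k\le4h$, then
$$z_0\le\ln N'\le z_{k+h}+2\varepsilon_k\le z_{k+3h}.$$
If $k>4h$, then
$$z_{k-3h}\le z_{k-h}-2\varepsilon_k\le\ln N'\le z_{k+h}.$$
In both cases $z_0\le\ln N'\le z_{9h}$. Undoing the rescaling, for any given $u$ we obtain $F(u)\le N'\le F(u')$, where $u'=u/2^{9h}$.

Take $u=1/(3\gamma b)$ and $N=e^{-u\operatorname{len}(\sigma)}N'$. By Lemma 1(2),
$$Z(b)\le e^{-u\operatorname{len}(\sigma)}F(u)\le N\le e^{-u'\operatorname{len}(\sigma)}F(u')\le Z(1/u').$$
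So $\kappa=3\cdot2^{9h}$ suffices. The computation consists of one assignment problem and a constant number of partitions and determinants. □

An estimate of this kind with a factor arbitrarily close to $1$ is NP-hard for general metrics. With distances $1$ and $2$ and $b=1/n^2$, it would give an approximation scheme for the shortest tour, contrary to [13]. This argument does not apply on a line, and we leave open whether $Z(b)$ has an approximation scheme there.
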